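# A Short Proof of the Regret Bound for Multi-Agent Bandits with Traded Experience

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the transaction-based multi-agent Multi-Armed Bandit (TMA²B) model of Gao, Huang, Wu, Huang, and Du, an agent spends her budget on pulling arms and on buying other agents' observations. Their main theorem bounds her regret. We derive that bound, with better constants, from one counting lemma and one line of budget accounting. No estimate of the expected number of rounds is needed. Like the original proof, ours takes Hoeffding's inequality to hold for the pooled observations. We state this premise explicitly and show by example that the theorem is false without it. For bounded rewards and a fixed positive buying threshold, we also remove the premise at the cost of an additive constant.**

***Index Terms*—Multi-agent multi-armed bandits, budget constraint, upper confidence bound, regret, selection bias.**

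## I. Introduction

The Upper Confidence Bound (UCB) rule [2] is a standard way to balance exploration and exploitation in the Multi-Armed Bandit (MAB) problem. When arms have costs, dividing each index by the cost gives the fractional KUBE algorithm [3]. Gao *et al.* [1] let agents running this algorithm sell their observations to each other, and they bound the regret of each agent in [1, Theorem 1].

Their proof, the only one we know, has three steps. It first bounds the pulls of a sub-optimal arm through a triple sum and a three-way case distinction. It then bounds the expected number of rounds from below, referring to [3] and omitting the details. Finally, it combines the two estimates. The omitted step needs an argument of its own, because it is stated with a smaller logarithm than the first step supplies.

We remove the second step by charging each pull its cost-weighted gap, as Xia *et al.* [4] do. We replace the triple sum by counting sample sizes, as Garivier and Cappé [5] do. These devices alone do not give the stated logarithm. The further observation is that trading at most doubles an agent's sample count, and that a narrower confidence radius for the sub-optimal arm pays for this doubling.

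Our contributions are the following.

1) We give a short, complete proof of [1, Theorem 1] under the concentration premise used in [1]. The smaller logarithm appears in every term, and the constant $1+\pi^2/3$ becomes $3$.
2) We show that the premise does not follow from the model. Without it, the buying rule of [1] can violate the theorem.
3) For bounded rewards and a fixed positive buying threshold, we prove the bound up to an additive constant without the premise.

Section II fixes the model, and Section III contains the whole proof. Section IV examines the premise and is not needed for that proof. Section V discusses earlier work, and Section VI concludes.

## II. Preliminaries

### A. TMA²B Model

There are $A\ge2$ arms. A pull of arm $a$ costs $c_a>0$ and returns a fresh independent reward with mean $r_a\ge0$. Let $c_{min}=\min_a c_a$. We follow a single agent. After each block of $\omega$ pulls there is a trading round, in which she may buy the last $\omega$ observations of one other agent. Prices lie in $[p_{min},c_{min})$, where $p_{min}>0$.

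Her *pool* consists of her own and her bought observations. At a given moment it holds $n_a$ samples of arm $a$, with average $\overline r_a$. She pulls an arm maximizing $\widehat r_a/c_a$, where

$$
\widehat r_a=\overline r_a+w(T,n_a),\qquad w(s,n)=\sqrt{\frac{\alpha\ln s}{n}},\qquad T=1+\sum_b n_b .
$$

An unobserved arm has index $+\infty$. This is the index of [1, Eqs. (8) and (9)]. Every purchase follows $\omega$ pulls of her own, so at her $m$-th pull

$$
T\le 2m-1. \tag{1}
$$

The rules for setting prices and choosing sellers play no part until Section IV.

### B. Problem Formalization

The agent starts with a budget $B\ge c_{min}$ and exits once less than $c_{min}$ remains. Let $B_2$ be her total payment to sellers, and put $B_1=B-B_2$. Let $M_a$ be the number of her own pulls of arm $a$, and put $M=\sum_aM_a$. She holds at least $c_{min}$ before her last paid action and less after it, so

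$$
Mc_{min}\le B_1<\sum_a c_aM_a+c_{min}. \tag{2}
$$

The amounts $B_1$ and $B_2$ may be random. We use only (2), which also holds if the split is fixed in advance.

Let $a^*$ be the unique maximizer of $r_a/c_a$, and put $\rho=r_{a^*}/c_{a^*}$. As in [1], let $\Delta_{min}=\min_{a\ne a^*}(\rho-r_a/c_a)$, $x_a=c_a-c_{a^*}$, and $y_a=r_{a^*}-r_a$. The cost-weighted gap of an arm $a\neq a^*$ is

$$
d_a=\rho c_a-r_a=\rho x_a+y_a\ \ge\ \Delta_{min}c_{min}. \tag{3}
$$

The regret is $\rho B$ minus the expected reward from pulling arms. Each arm is chosen before its reward is drawn, so

$$
R(B)=\rho B-\sum_a r_a\,\mathbb E[M_a].
$$

The proof of [1, Lemma 1] applies the Chernoff–Hoeffding inequality to the pooled averages, obtaining failure probability $T^{-4}$ at radius $w(T,n)$. Written out at a general radius, that inequality reads as follows.

> **(H)** Fix an arm $a$, an integer $n\ge1$, a real number $s\ge1$, and a sign. With probability at most $s^{-4}$, there is a moment at which $n_a=n$ and $\pm(\overline r_a-r_a)>w(s,n)$.

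Hoeffding's inequality [6] bounds by $e^{-2n\varepsilon^2}$ the probability of each one-sided deviation $\varepsilon$ of an average of $n$ independent $[0,1]$ variables. Suppose that each purchase is settled before the block in question is played. Then the samples of an arm, in order of arrival, form an initial segment of an *i.i.d.* sequence. In that case (H) holds for rewards in $[0,1]$ and $\alpha\ge2$. It holds likewise for $\sigma$-sub-Gaussian rewards and $\alpha\ge8\sigma^2$.

## III. Theoretical Analysis

### A. Pulls of a Sub-optimal Arm

**Lemma 1:** *Under (H), every arm $a\ne a^*$ satisfies*

$$
\mathbb E[M_a]\le\frac{4\alpha}{d_a^2}\,\mathbb E\Big[\ln\frac{B_1}{c_{min}}\Big]+3 .
$$

*Proof:* At most one pull of $a$ is made with $n_a=0$. Consider a pull made with $n_a=n\ge1$. All arms have then been observed, so $T\ge n+2$ and $1\le n_{a^*}<T$. Put $s=1+n/4$, and call the pull *exceptional* if

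$$
\overline r_a>r_a+w(s,n)\qquad\text{or}\qquad \widehat r_{a^*}<r_{a^*}.
$$

Different pulls of $a$ have different values of $n$ and different values of $T$. Apply (H), with a union bound over $n_{a^*}$ for the second event. The expected number of exceptional pulls is at most

$$
\sum_{n\ge1}\Big(1+\frac n4\Big)^{-4}+\sum_{T\ge3}T\cdot T^{-4}\le\frac43+\frac18<2,
$$

where each sum is bounded by an integral.

If the pull is not exceptional, then $\widehat r_a/c_a\ge\widehat r_{a^*}/c_{a^*}\ge\rho$, and hence

$$
d_a\le\widehat r_a-r_a\le w(s,n)+w(T,n)\le\sqrt{\frac{2\alpha\ln(sT)}{n}} .
$$

Since $s\le(T+2)/4$, Eqs. (1) and (2) give

$$
sT\le\Big(\frac{T+1}{2}\Big)^2\le M^2\le\Big(\frac{B_1}{c_{min}}\Big)^2 .
$$

Thus $1\le n\le4\alpha\ln(B_1/c_{min})/d_a^2$, and each such $n$ accounts for at most one pull. Adding the three counts proves the lemma. □

### B. Regret Bound

The bound stated in [1, Theorem 1] is

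$$
\begin{aligned}
\Phi={}&\Big(\frac{4\alpha}{(\Delta_{min}c_{min})^2}\sum_{x_a>0}\frac{x_a}{c_{a^*}}\ln\frac{B_1}{c_{min}}+\sum_{x_a>0}\frac{x_a}{c_{a^*}}\Big(1+\frac{\pi^2}{3}\Big)+1+\frac{B_2}{c_{a^*}}\Big)r_{a^*}\\
&+\sum_{y_a>0}y_a\Big(\frac{4\alpha\ln(B_1/c_{min}+B_2\omega/p_{min})}{(\Delta_{min}c_{min})^2}+1+\frac{\pi^2}{3}\Big).
\end{aligned}
$$

**Theorem 1:** *Under (H),*

$$
R(B)\le r_{a^*}+\rho\,\mathbb E[B_2]+\sum_{a\ne a^*}d_a\Big(\frac{4\alpha}{d_a^2}\,\mathbb E\Big[\ln\frac{B_1}{c_{min}}\Big]+3\Big)\le\mathbb E[\Phi].
$$

*In particular, $R(B)\le\Phi$ when $B_1$ and $B_2$ are fixed numbers.*

*Proof:* By (2) and $\rho c_{min}\le r_{a^*}$,

$$
\rho B-\sum_a r_aM_a\le r_{a^*}+\rho B_2+\sum_{a\ne a^*}d_aM_a. \tag{4}
$$

Taking expectations and applying Lemma 1 gives the first inequality. The second follows term by term from (3): use $d_a\ge\Delta_{min}c_{min}$ inside the parentheses and $d_a\le\rho\max\{x_a,0\}+\max\{y_a,0\}$ outside them. □

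We have followed Algorithm 1 of [1], which does not check that the last pull is affordable. If the agent instead stops on selecting an unaffordable arm $a$, her unspent budget costs at most $\rho c_a\le r_{a^*}+\rho\max\{x_a,0\}$ in regret. Counting the refused pull in $M_a$ then gives $R(B)\le\mathbb E[\Phi]$ again.

The text of [1] also mentions buying before the first pull, which its equations and pseudocode do not provide for. In that variant (1) can fail. The estimate $sT\le T^2$ then gives the bound with the larger logarithm of $\Phi$ in both places.

## IV. Role of the Concentration Premise

### A. Experience-trading Rule

In [1], a seller publishes a price $p$ and the counts $(j_a)$ of her last block. In a trading round, with $T=\sum_b n_b$, the buyer computes

$$
\nabla_a=w(T,n_a)-w(T+\omega,n_a+j_a).
$$

An offer is eligible if $\sum_a\nabla_a\ge\theta$, where $\theta$ is a given threshold. Among the eligible offers, a buyer with risk tolerance $\varphi\in[0,1]$ accepts one that maximizes

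$$
\frac1p\sum_a\overline r_a^{\,1-\varphi}\max\{\nabla_a,0\}^{\varphi}.
$$

The published counts depend on the seller's rewards, so this choice can favor lucky samples.

### B. The Premise Cannot Be Dropped

**Proposition 1:** *There are instances with rewards in $[0,1]$, $\alpha=2$, and $\theta>0$ in which all agents follow the algorithm of [1] and one of them has $R(B)>\mathbb E[\Phi]$.*

*Proof:* Take two arms of cost $1$. Arm 1 always pays $1/10$. Arm 2 pays either $1/100$ or $1$, with mean $1/20$. Let $\omega=3$, let $K\ge7$ be an integer, and let the only price be $1/(6K)$. The buyer has $\varphi=1$ and $B=9K+1/2$. She makes exactly $9K$ pulls and pays $B_2<1/2$, so $\Phi=O(\ln K)$.

The model allows agents to enter at different times. At the start of each of the buyer's blocks, let a new group of agents with budget $4$ enter. Each takes part in exactly one trading round. A newcomer tries both arms, and repeats arm 2 exactly when it paid $1$. She therefore publishes $(2,1)$ or $(1,2)$, and an offer $(1,2)$ contains a reward $1$ from arm 2. Make the groups so large that, with probability at least $1/2$, every trading round has an offer $(1,2)$. Call this event $E$.

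For $T\ge21$ and $1\le n_a\le T$, either offer satisfies

$$
\frac{\ln(T+3)}{\ln T}\le1+\frac{3}{T\ln T}<1+\frac1T\le\frac{n_a+j_a}{n_a},
$$

so $\nabla_a>0$. Only finitely many pairs $(n_1,n_2)$ can occur. We may therefore fix $\theta>0$ so that both offers are eligible for the buyer whenever $T\ge21$. She then minimizes $\sum_a(n_a+j_a)^{-1/2}$. By strict convexity, she prefers $(1,2)$ whenever $n_1>n_2$.

Suppose that $E$ occurs and $M_2<K$. For $k\ge K$, during the $k$-th trading round and the block after it,

$$
n_1-n_2\ge(3k-2M_2)-k>0 .
$$

She thus buys $(1,2)$ in every trading round $k\ge K$. After trading round $2K$, her samples of arm 2 include more than $K$ ones and always number fewer than $7K$. Hence $\overline r_2>1/7>\overline r_1$ and $n_2<n_1$. Her last $3K$ pulls all go to arm 2, which is a contradiction.

So $M_2\ge K$ on $E$, and $R(B)\ge\mathbb E[M_2]/20\ge K/40$. This exceeds $\mathbb E[\Phi]$ for large $K$. □

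### C. A Bound Without the Premise

In the example, $\theta$ shrinks as the budget grows. For fixed $\theta$, the bias costs only a constant.

**Proposition 2:** *Let rewards lie in $[0,1]$, let $\alpha\ge2$, and let the agent buy only eligible offers, with $\theta>0$. Without assuming (H), Lemma 1 and the first inequality of Theorem 1 hold with $3$ replaced by a constant depending only on $\alpha,\theta,\omega,A$, and $d_a$.*

*Proof:* Consider a pull with a given value of $T$. Fewer than $A$ earlier purchases were made while some arm was unobserved. Each of the others satisfies

$$
\theta\le\sqrt{\alpha\ln T}\,\sum_b\big(n_b^{-1/2}-(n_b+j_b)^{-1/2}\big),
$$

with the counts taken at the time of purchase. For each $b$, these differences sum to at most $1$ over all purchases. The number $Q$ of bought samples is therefore at most $\omega A(1+\sqrt{\alpha\ln T}/\theta)$. Hence $Q\le\alpha\ln T/100$ once $T\ge T_0$, for some $T_0=T_0(\alpha,\theta,\omega,A)\ge3$.

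Let $T\ge T_0$, suppose that all arms have been observed, and let $b\in\{a,a^*\}$. The bought samples contribute at most

$$
\min\{Q,n_b\}\le\sqrt{Qn_b}\le0.1\sqrt{\alpha n_b\ln T}
$$

to $n_b|\overline r_b-r_b|$. By Hoeffding's inequality, her first $\nu$ own samples contribute more than $0.9\sqrt{\alpha\nu\ln T}$ with probability at most $2T^{-3}$. A union bound over $b$ and $\nu<T$ shows that, except with probability $4T^{-2}$, both arms satisfy $|\overline r_b-r_b|\le w(T,n_b)$.

When both do, a pull of $a$ forces $d_a\le2w(T,n_a)$, so $n_a\le4\alpha\ln(2B_1/c_{min})/d_a^2$. Counting as in Lemma 1 gives the constant $T_0+3+4\alpha\ln2/d_a^2$. Eq. (4) completes the proof. □

## V. Related Work

We first review the analysis of UCB. The three-case argument used in [1] originates with Auer *et al.* [2], and Tran-Thanh *et al.* [3] adapted it to arms with costs. Garivier and Cappé [5, Lemma 7] compare indices with the optimal mean and charge each pull to a sample size; see also [7, Ch. 8]. Lemma 1 follows their scheme. Radii that depend only on the sample size and have summable failure probabilities are also standard [8]. What we add is the choice $s=1+n/4$ together with (1). The usual choice $s=T$ leaves an extra term $4\alpha\ln2/d_a^2$, which does not appear in $\Phi$.

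We next turn to budgets and trading. The route through the expected number of rounds comes from [3]. Eq. (4) is the fixed-cost form of the decomposition of Xia *et al.* [4, Lemma 2], with the payments added. Pavamana and Singh [9] study a different market, in which players buy observations from a central server, and they bound the group regret.

Finally, Nie *et al.* [10] and Shin *et al.* [11] study the bias of adaptively collected data, and Proposition 1 is an instance of this phenomenon. Treating a limited number of unreliable samples as a bounded perturbation, as in Proposition 2, is familiar from bandits with corruptions [12].

## VI. Conclusion

The regret bound of Gao *et al.* follows from a single count of sub-optimal pulls, weighted by their gaps. Trading enters the proof only through its cost, the doubling bound (1), and the concentration of the pooled averages. That concentration must be assumed for the bound to hold with its stated constants. For bounded rewards and a fixed positive buying threshold, the bound holds without it up to an additive constant.
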